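# Global Stability of ICA-Based Feature Extraction Above a Signal-to-Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

ICA-FX extracts features by appending class labels to independent component analysis (ICA). Its known stability theorem is local and requires the activation functions to be matched to the source densities. We give a global analysis of its mean dynamics, for labels that enter the data additively through one block of sources. Suppose that the slope of each activation function is positive and varies by a factor of at most $K$. If one feature is extracted and $1+\mathrm{SNR}>3K^3-2K$, then every stationary point either isolates the class-bearing signal exactly or is linearly unstable. This holds in every dimension, for all finite-variance sources whose class-bearing and remaining blocks are mean-independent. For several features, $1+\mathrm{SNR}>K^2(2K+1)^2$ in every direction of the class-bearing block suffices. The leading terms $3K^3$ and $4K^4$ are optimal as $K\to\infty$. Above the thresholds, for bounded data and analytic activation functions, almost every trajectory converges to an exact solution. For independent sources we also give a necessary and sufficient condition for strict local stability.

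**Keywords:** Feature extraction, ICA, global stability, classification.

## I. Introduction

A classifier is often given many attributes, although only a few linear combinations of them are related to the class. Linear feature extraction looks for these combinations. When it does so by minimizing a nonconvex function, one would like to know that the desired solution attracts the learning rule and that wrong solutions do not.

Kwak and Choi [1] proposed ICA-FX, in which the class label is fed into $M$ of the $N$ outputs of an ICA network and the other outputs are discarded. Their main result, Theorem 2 of [1], states that the separating solution is locally stable if certain nonlinear moments $\kappa_i$ satisfy

$$1+\kappa_i>0,\qquad (1+\kappa_i)(1+\kappa_j)>1\qquad\text{for all } i,j. \tag{1}$$

The method was later extended to several classes [2] and to regression [3]. To our knowledge, its stability theory has remained local.

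Condition (1) comes from unsupervised ICA, whose local theory is due to Amari, Chen and Cichocki [4] and Cardoso [5]; see [6] for a recent account. It ties the activation functions to the unknown source densities and takes no account of the strength of the class signal.

The closest global results concern unsupervised problems with special nonlinearities. Cheung and Xu [7] treated two channels with a cubic nonlinearity. Boumal [8] and Jin [9] showed that the entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group. For a different supervised ICA objective, Mehta et al. [10] proved monotone descent and analyzed asymptotic convergence under assumptions on the trajectory. With linear activation functions, the ICA-FX criterion reduces to the Gaussian likelihood that underlies linear discriminant analysis (LDA) [11].

In this paper we show that a sufficiently strong class signal replaces condition (1) and makes the analysis global. Above an explicit threshold, every stable point isolates the class-bearing signal exactly, whether or not the discarded outputs solve their own ICA problem. The threshold depends only on the ratio between the largest and smallest slopes of the activation functions. For two classes, this exact statement concerns $M=1$. For arbitrary $M$ and any signal strength we prove an approximate statement.

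Section II reviews the model and the learning rule. Section III presents the local and global stability theorems, and Section IV examines the sharpness of the thresholds. Section V concludes. The longer proofs are in the Appendix.

## II. Review of ICA-FX

Let $1\le M<N$. The subscript $a$ refers to the first $M$ coordinates, and $b$ to the others.

**(Mixing)** The label is coded as a vector $c\in\mathbb R^J$, with $J=1$ for two classes. We observe

$$x=A\begin{bmatrix}s_a+Bc\\ s_b\end{bmatrix}, \tag{2}$$

where $A\in\mathbb R^{N\times N}$ is invertible and $B\in\mathbb R^{M\times J}$. The following is assumed throughout.

**(A1)** The vectors $s=(s_a,s_b)$ and $c$ are independent, and each has zero mean and identity covariance. Moreover $E\{s_a\mid s_b\}=0$ and $E\{s_b\mid s_a\}=0$.

The sources may be Gaussian, and they may be dependent within each block. The model of [1] is $x=As+\boldsymbol bc$ with mutually independent sources. The stationary point studied there requires $A^{-1}\boldsymbol b$ to vanish outside $M$ coordinates, so that setting is a special case of (2).

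**(Unmixing)** The parameters are an invertible $W\in\mathbb R^{N\times N}$ and $V\in\mathbb R^{M\times J}$. Put

$$f=Wx,\qquad u_a=f_a+Vc,\qquad u_b=f_b.$$

The extracted features are $f_a$. Output $i$ has a fixed activation function $\varphi_i$, for which we always assume the following.

**(A2)** Each $\varphi_i$ is strictly increasing, has a bounded continuous derivative, and satisfies $\varphi_i(0)=0$.

As in [1], stability refers to the mean field of the learning rule. With $\mu_1,\mu_2>0$, this is

$$\dot W=\mu_1\big(I-E\{\varphi(u)f^T\}\big)W,\qquad \dot V=-\mu_2E\{\varphi(u_a)c^T\}. \tag{3}$$

Let $G_i(t)=\int_0^t\varphi_i$ and

$$F(W,V)=-\log|\det W|+\sum_{i=1}^NE\{G_i(u_i)\}. \tag{4}$$

By dominated convergence, $F$ is $C^2$. Equation (3) reads $\dot W=-\mu_1(\nabla_WF)W^TW$ and $\dot V=-\mu_2\nabla_VF$, so it is the gradient flow of $F$ in an analytic Riemannian metric. Its Jacobian at a stationary point is $-S\nabla^2F$ with $S$ positive definite. The eigenvalues of the Jacobian are therefore real and have the same signs as those of $-\nabla^2F$.

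We call a stationary point *strictly stable* if $\nabla^2F\succ0$, *second-order stationary* if $\nabla^2F\succeq0$, and *linearly unstable* if $\nabla^2F$ has a negative eigenvalue. Local minima and Lyapunov stable points are second-order stationary.

## III. Stability of ICA-FX

### A. Purpose

Define

$$C=WA=\begin{bmatrix}C_{aa}&C_{ab}\\ C_{ba}&C_{bb}\end{bmatrix},\qquad Z=C_{aa}B+V.$$

We call $(W,V)$ *exact* if $C_{ab}=0$, $C_{ba}=0$ and $Z=0$. In that case

$$f_a=C_{aa}(s_a+Bc),\qquad f_b=C_{bb}s_b.$$

If $s_a$ and $s_b$ are independent, then $f_b$ is independent of $(f_a,c)$ at an exact point. Hence the mutual informations $I(f_a;c)$ and $I(x;c)$ are equal, which is the goal set in [1]. Exactness does not ask for separation within either block.

The strength of the class signal is described by

$$\Lambda=I_M+BB^T,\qquad \lambda=\lambda_{\min}(\Lambda),\qquad \nu=\lambda_{\max}(\Lambda).$$

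For $M=1$ we have $\lambda=\nu=1+\mathrm{SNR}$, where $\mathrm{SNR}=BB^T$ is the signal-to-noise ratio of $s_a+Bc$.

In general, $\nu$ is the largest ratio of total variance to within-class variance among linear functions of $x$. This is the ratio that LDA attains. We write $\nu_a$ for the largest such ratio among linear functions of $f_a$.

### B. Stationary points

The pair $(C,Z)$ is an invertible linear function of $(W,V)$. In these coordinates

$$u_a=C_{aa}s_a+C_{ab}s_b+Zc,\qquad u_b=C_{ba}(s_a+Bc)+C_{bb}s_b. \tag{5}$$

Write $D=C^{-T}$. Let $C_i$, $D_i$, $Z_i$ denote the $i$th rows, regarded as column vectors.

**Lemma 1:** A point is stationary if and only if $Z=0$ and

$$D=\begin{bmatrix}E\{\varphi(u_a)s_a^T\}&E\{\varphi(u_a)s_b^T\}\\ E\{\varphi(u_b)(s_a+Bc)^T\}&E\{\varphi(u_b)s_b^T\}\end{bmatrix}. \tag{6}$$

*Proof:* Equation (6) says that $\nabla_CF=0$. For $i\le M$ we have $\nabla_{Z_i}F=E\{\varphi_i(u_i)c\}$, which vanishes at $Z_i=0$ by independence. Hence

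$$Z_i^T\nabla_{Z_i}F=E\big\{[\varphi_i(C_i^Ts+Z_i^Tc)-\varphi_i(C_i^Ts)]\,Z_i^Tc\big\}.$$

By strict monotonicity this is positive when $Z_i\ne0$. ■

### C. Local stability

In this subsection the sources are mutually independent. Choose $t_i\ne0$ so that $e_i=t_is_i$ satisfies $E\{\varphi_i(e_i)e_i\}=1$. There is exactly one such $t_i$ of each sign, since the expectation increases continuously and strictly from $0$ to $\infty$ with $|t_i|$.

By Lemma 1, the point $C=\operatorname{diag}(t_i)$, $Z=0$ is stationary. It is the point studied in [1]. In the notation of (1), put

$$\gamma_i=E\{\varphi_i'(e_i)\}E\{e_i^2\}=1+\kappa_i.$$

**Theorem 1:** For mutually independent sources, this point is strictly stable if and only if the following three conditions hold.

1. $\gamma_i>0$ for all $i$.
2. $\gamma_i\gamma_j>1$ whenever $i\neq j$ belong to the same block.
3. $\gamma_j\Lambda\succ\operatorname{diag}(\gamma_1^{-1},\dots,\gamma_M^{-1})$ for every $j>M$.

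*Proof:* See Appendix I. ■

Since $\Lambda\succeq I$, condition (1) implies all three conditions. For $M=1$ the third becomes

$$(1+\kappa_1)(1+\kappa_j)(1+\mathrm{SNR})>1.$$

For example, a Gaussian source has $\gamma_i=1$. With $N=2$ and two Gaussian sources, (1) fails, but the solution is strictly stable for every positive SNR.

### D. Global stability

We now return to the general assumption (A1). The activation functions have *slope ratio at most $K$* if there are constants $L_i>0$ such that

$$L_i/K\le\varphi_i'(t)\le L_i\qquad\text{for all }t\text{ and }i. \tag{7}$$

Our main result describes all second-order stationary points.

**Theorem 2:** Assume (7). At every second-order stationary point of (3) the following hold.

(a) If $M=1$ and $\lambda>3K^3-2K$, the point is exact.

(b) For any $M$, if $\lambda>K^2(2K+1)^2$, the point is exact.

(c) For any $M$ and any $B$, we have $\nu_a\ge\nu/(6MK^2)$.

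*Proof:* See Appendix II. ■

The hypothesis of (b) requires $B$ to have rank $M$, so there must be at least $M+1$ classes. Part (c) also covers two classes with $M>1$. None of the constants depends on $N$, on $A$, or on the source distributions.

**Theorem 3:** Assume the hypotheses of Theorem 2(a) or 2(b). Then every trajectory of (3) exists for all positive times and stays in a compact set. The initial values whose trajectories converge to a non-exact point form a set of Lebesgue measure zero.

Suppose in addition that either the $\varphi_i$ are real analytic and $s,c$ are bounded, or the stationary points are isolated. Then almost every trajectory converges to an exact point.

*Proof:* See Appendix III. ■

### E. Application to the usual activation functions

The extended Infomax algorithm [12], which is used in [1], has the activation functions $t+\tanh t$ and $t-\tanh t$. We regard the choice of sign for each output as fixed.

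The function $t+\tanh t$ has $K=2$. With this function at all outputs, Theorem 2(a) applies whenever $\mathrm{SNR}>19$, whether or not the sources are super-Gaussian.

For $t+\varepsilon\tanh t$ with $\varepsilon>0$, the condition is $\mathrm{SNR}>7\varepsilon+9\varepsilon^2+3\varepsilon^3$. Thus any positive SNR suffices for a mild enough nonlinearity.

The functions $t-\tanh t$ and $\tanh t$ do not satisfy (7). They are covered under a fourth-moment bound.

**Corollary 1:** Let the $\varphi_i$ belong to a finite set $\Phi$ of functions that satisfy (A2) and have $\varphi'(t)>0$ for $t\ne0$. Suppose that $s_a$ and $s_b$ are independent, and that $E\{\xi^4\}\le\beta E\{\xi^2\}^2$ for every linear combination $\xi$ of the entries of $s$ and $c$. Then Theorems 2 and 3 hold without (7), with a constant $K$ that depends only on $\Phi$ and $\beta$.

*Proof:* See Appendix IV. ■

If all entries of $s$ and $c$ are independent, one can take $\beta$ to be the maximum of $3$ and their fourth moments. The threshold is then still independent of $N$.

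## IV. Sharpness of the Thresholds

### A. Weak class signal

Some lower bound on the signal is needed even when (1) holds.

**Proposition 1:** Let $M=J=1$, let the sources be mutually independent, and let all outputs use the same activation function. Suppose that (1) holds with positive scales $t_i$. Then for every sufficiently small SNR there is a strictly stable point at which the extracted feature is independent of $c$.

*Proof:* Choose $V=0$ and $W$ so that

$$u_1=t_Ns_N,\qquad u_N=t(B)(s_1+Bc),\qquad u_i=t_is_i\quad(1<i<N).$$

Here $t(B)>0$ is the unique scale for which $E\{\varphi(u_N)u_N\}=1$. It is continuous in $B$.

The outputs are centered and independent, and $u_1=f_1$ is independent of $c$. So the right sides of (3) vanish. At $B=0$ the Hessian is positive definite, by Theorem 1 applied to the relabeled sources. By continuity it remains so for small $B$. ■

### B. Optimality of the leading terms

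The thresholds in Theorem 2 grow as $3K^3$ and $4K^4$. For bounds that are uniform in the dimensions, neither the exponents nor the coefficients can be lowered.

**Theorem 4:** In each of the following cases and for all sufficiently large $K$, there are a model (2) and odd smooth activation functions of slope ratio at most $K$ for which (3) has a strictly stable point that is not exact.

(a) $\theta<3$ is fixed, $M=1$, $c=\pm1$, and $\lambda\ge\theta K^3$.

(b) $\theta<4$ is fixed, $c$ is uniform on $\{\pm1\}^M$, and $\lambda\ge\theta K^4$.

The sources can be taken mutually independent, symmetric and finitely valued. The dimension $N$, and in (b) also $M$, may depend on $K$ and $\theta$.

*Proof:* See Appendix V. ■

## V. Conclusions

We have shown that the label in ICA-FX does more than preserve the local stability of ICA. It relaxes the local condition by an amount given in Theorem 1. Above the thresholds of Theorem 2, it makes every non-exact stationary point linearly unstable, with no matching of activation functions to sources. The thresholds are asymptotically optimal in the slope ratio.

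The results concern the mean dynamics with fixed activation functions. Sampling error and adaptive sign switching are not treated. The optimality is over a class of activation functions, and the best threshold for the particular function $t+\tanh t$ may be well below 19.

## Appendix

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the spectral norm.

Let $\delta u$ be the change in (5) caused by a perturbation $(Y,\delta Z)$ of $(C,Z)$. The Hessian form of $F$ in this direction is

$$\operatorname{tr}\big((D^TY)^2\big)+\sum_iE\{\varphi_i'(u_i)(\delta u_i)^2\}. \tag{8}$$

### I. Proof of Theorem 1

We use the pairwise decomposition of [4], [5], and keep the label terms that were bounded below by zero in [1].

Put $Y=CX$. Then $\delta u_i=t_i(\sum_jX_{ij}s_j+\zeta_i^Tc)$. The vector $\zeta_i$ is a free variable for $i\le M$, and it equals $B^T(X_{i1},\dots,X_{iM})^T$ for $i>M$. The sources and $c$ are centered and independent, so (8) becomes

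$$\sum_i\big(1+E\{\varphi_i'(e_i)e_i^2\}\big)X_{ii}^2+\sum_{i<j}\big(\gamma_iX_{ij}^2+2X_{ij}X_{ji}+\gamma_jX_{ji}^2\big)+\sum_i\gamma_i|\zeta_i|^2 .$$

This is a sum of forms in disjoint groups of variables.

- The coefficient of each $X_{ii}^2$ is positive.
- For $i\le M$, the form in $\zeta_i$ is positive definite exactly when $\gamma_i>0$.
- For $i\ne j$ in the same block, the form in $(X_{ij},X_{ji})$ is positive definite exactly when $\gamma_i>0$ and $\gamma_i\gamma_j>1$.
- For $j>M$, the variables $y=(X_{ij})_{i\le M}$ and $z=(X_{ji})_{i\le M}$ contribute $y^T\operatorname{diag}(\gamma_1,\dots,\gamma_M)y+2y^Tz+\gamma_jz^T\Lambda z$.

Given $\gamma_1,\dots,\gamma_M>0$, taking the Schur complement shows that the last form is positive definite exactly when condition 3 holds for $j$. That condition also forces $\gamma_j>0$. ■

### II. Proof of Theorem 2

Replace $\varphi_i(t)$ by $L_i^{-1/2}\varphi_i(L_i^{-1/2}t)$ and multiply the weights of output $i$ by $L_i^{1/2}$. This changes $F$ by a constant and preserves exactness and $\nu_a$. We may therefore assume that $m\le\varphi_i'\le1$, where $m=1/K$. Fix a second-order stationary point.

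**First-order information.** Call two matrices $(X,X')$ of the same size a *sector pair* if

$$\langle X'-X,\;X'-mX\rangle\le0,\quad\text{equivalently}\quad \Big|X'-\tfrac{1+m}2X\Big|\le\tfrac{1-m}2|X|. \tag{9}$$

This is the standard inequality for gradients of smooth strongly convex functions [13]. It is preserved by transposition and by joining matrices side by side or one above the other. For a sector pair with $\sigma=\langle X,X'\rangle$,

$$0\le\sigma/K\le|X'|^2\le\sigma\le|X|^2\le K\sigma. \tag{10}$$

Indeed, the second form of (9) gives $m|X|^2\le\sigma\le|X|^2$. The first form then gives $|X'|^2\le(1+m)\sigma-m|X|^2\le\sigma$. The remaining bound follows from $\sigma^2\le|X|^2|X'|^2$.

**Lemma 2:** The following are sector pairs, row by row:

$$(C_{aa},D_{aa}),\quad(C_{ab},D_{ab}),\quad(C_{ba}\Lambda^{1/2},D_{ba}\Lambda^{-1/2}),\quad(C_{bb},D_{bb}).$$

*Proof:* By Lemma 1, each pair of rows has the form $(w,g)$, where

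$$u_i=w^Ty+\zeta,\qquad g=E\{\varphi_i(u_i)y\}.$$

Here $y$ is one of $s_a$, $s_b$ and $\Lambda^{-1/2}(s_a+Bc)$, and $\zeta$ is the contribution of the other block. By (A1), $E\{yy^T\}=I$ and $E\{y\mid\zeta\}=0$. Thus $g=E\{\Delta\,y\}$ with $\Delta=\varphi_i(w^Ty+\zeta)-\varphi_i(\zeta)$.

The slope bounds give $|\Delta-\frac{1+m}2w^Ty|\le\frac{1-m}2|w^Ty|$. Bessel's inequality for the orthonormal entries of $y$ now gives (9). ■

Taking traces of the $aa$ blocks of $CD^T=I$ and $C^TD=I$, we obtain

$$\tau:=\langle C_{ab},D_{ab}\rangle=\langle C_{ba},D_{ba}\rangle=M-\langle C_{aa},D_{aa}\rangle\in[0,M].$$

By (10) and $\Lambda\succeq\lambda I$,

$$|C_{ab}|^2\le K\tau,\quad |D_{ab}|^2\ge\frac\tau K,\quad |C_{ba}|^2\le\frac{K\tau}\lambda,\quad |D_{ba}|^2\ge\frac{\lambda\tau}K. \tag{11}$$

In particular, the point is exact if $\tau=0$.

**Second-order information.** From (8) and $\varphi_i'\le1$, every $Y$ satisfies

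$$0\le Q(Y):=\operatorname{tr}\big((D^TY)^2\big)+|Y_{aa}|^2+|Y_{ab}|^2+|Y_{ba}\Lambda^{1/2}|^2+|Y_{bb}|^2. \tag{12}$$

We will test (12) on matrices of rank at most two. Rank-two directions are also used, for a different objective, in [9]. For $Y=vy^T+v'y'^T$,

$$\operatorname{tr}\big((D^TY)^2\big)=(v^TDy)^2+(v'^TDy')^2+2(v'^TDy)(v^TDy'). \tag{13}$$

The next lemma removes the dependence on the dimension.

**Lemma 3:** The matrices $[D_{aa}\;\;D_{ab}]$ and $\begin{bmatrix}D_{ab}\\ D_{bb}\end{bmatrix}$ have spectral norm at most $\sqrt K$.

*Proof:* Let $X$ and $X'$ be the last $N-M$ columns of $C$ and $D$, or else the transposes of their first $M$ rows. In both cases $(X,X')$ is a sector pair and $X^TX'=I$. Restricting (12) to these columns or rows gives

$$|U|^2+\operatorname{tr}\big((X'^TU)^2\big)\ge0$$

for every $U$ of the same size as $X$.

Let $X'=\sum_j\sigma_jl_jr_j^T$ be a singular value decomposition, with $\sigma_1\ge\sigma_2\ge\dots>0$. The choice $U=l_1r_j^T-l_jr_1^T$ gives $\sigma_1\sigma_j\le1$ for $j\ge2$. Since $(Xr_j)^T(X'r_j)=1$, we also have $|Xr_j|\ge1/\sigma_j$. Therefore (9) implies

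$$0\ge\sum_j\Big(\sigma_j^2-(1+m)+\frac m{\sigma_j^2}\Big)=\sum_j\frac{(\sigma_j^2-1)(\sigma_j^2-m)}{\sigma_j^2}.$$

If $\sigma_1^2>K$, then $\sigma_j^2<m$ for all $j\ge2$, and every term on the right is positive. Hence $\sigma_1^2\le K$. ■

**(Part a)** Suppose that $\tau>0$, and write

$$C=\begin{bmatrix}\alpha&p^T\\ q&R\end{bmatrix},\qquad D=\begin{bmatrix}\alpha'&p'^T\\ q'&R'\end{bmatrix}.$$

We have $p^Tp'=q^Tq'=\tau$ and $\alpha\alpha'=1-\tau$. By (10), $\alpha'^2\le1-\tau\le\alpha^2$. The off-diagonal blocks of $D^TC=I$ and $DC^T=I$ give

$$R'^Tq=-\alpha p',\qquad R'p=-\alpha q'.$$

Apply Lemma 3 to the unit vector $y=p'/|p'|$, and then use (11):

$$K\ge|p'|^2+|R'y|^2\ge|p'|^2+\frac{(q^TR'y)^2}{|q|^2}=|p'|^2\Big(1+\frac{\alpha^2}{|q|^2}\Big)\ge\frac\tau K+\frac{\lambda\alpha^2}{K^2}.$$

Since $\tau\ge1-\alpha^2$, this yields $(\lambda-K)\alpha^2\le K^3-K$. The hypothesis says that $\lambda-K>3(K^3-K)$. Hence

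$$\alpha^2\le\tfrac13,\qquad\tau\ge\tfrac23. \tag{14}$$

For scalars $\xi>0$ and $\eta$, take

$$Y=\begin{bmatrix}\xi&\eta p^T\\ \eta q&-\tau^{-1}qp^T\end{bmatrix}.$$

By cyclicity of the trace, $\operatorname{tr}((D^TY)^2)=\operatorname{tr}((\hat D^T\hat Y)^2)$, where

$$\hat D=\begin{bmatrix}\alpha'&\tau\\ \tau&-\alpha\tau\end{bmatrix},\qquad \hat Y=\begin{bmatrix}\xi&\eta\\ \eta&-1/\tau\end{bmatrix},\qquad\det\hat D=-\tau.$$

A $2\times2$ matrix $T$ satisfies $\operatorname{tr}(T^2)=(\operatorname{tr}T)^2-2\det T$. With $h=\alpha'\xi+\alpha$, this identity and (11) give

$$Q(Y)\le\xi^2-2\xi+\frac{K^2}\lambda+2(K-1)\tau\eta^2+(h+2\tau\eta)^2.$$

Choose $\eta=-h/(K-1+2\tau)$. The last two terms then add up to $h^2(K-1)/(K-1+2\tau)$. Using $h^2\le\alpha^2(1+\xi)^2$ and (14), we obtain

$$Q(Y)\le\xi^2-2\xi+\frac{K^2}\lambda+\frac{K-1}{3K+1}(1+\xi)^2.$$

At $\xi=(K+1)/(2K)$ the right side equals $K^2/\lambda-1/K$. This is negative, because $\lambda>3K^3-2K\ge K^3$. We have contradicted (12), so $\tau=0$.

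**(Part b)** Suppose again that $\tau>0$. From $DC^T=C^TD=I$,

$$\begin{aligned}D_{ab}&=(D_{aa}C_{aa}^T+D_{ab}C_{ab}^T)D_{ab}=-D_{aa}C_{ba}^TD_{bb}+D_{ab}C_{ab}^TD_{ab},\\ D_{ba}&=D_{ba}(C_{aa}^TD_{aa}+C_{ba}^TD_{ba})=-D_{bb}C_{ab}^TD_{aa}+D_{ba}C_{ba}^TD_{ba}.\end{aligned}$$

Lemma 3 gives $\|D_{aa}\|,\|D_{bb}\|\le\sqrt K$. Take Frobenius norms and apply (11). After division by $\sqrt{\tau/K}$ and $\sqrt{\lambda\tau/K}$ respectively, the results are

$$1\le\frac{K^2}{\sqrt\lambda}+K\|D_{ab}\|^2,\qquad 1\le\frac{K^2}{\sqrt\lambda}+\frac K\lambda\|D_{ba}\|^2.$$

Since $\sqrt\lambda>K^2$, we may move the first terms to the left and multiply the two inequalities. This gives

$$\sqrt\lambda-K^2\le K\|D_{ab}\|\,\|D_{ba}\|. \tag{15}$$

Choose unit vectors $v,y$ supported on block $a$ and $v',y'$ supported on block $b$ such that $v^TDy'=\|D_{ab}\|$ and $v'^TDy=-\|D_{ba}\|$. The matrix $Y=vy^T+v'y'^T$ is block diagonal. By (12), (13) and Lemma 3,

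$$0\le2+2K-2\|D_{ab}\|\,\|D_{ba}\|.$$

Together with (15), this gives $\sqrt\lambda\le K(2K+1)$, contrary to the hypothesis.

**(Part c)** Let $\Gamma=\operatorname{diag}(\Lambda,I)$, and let $y\in\mathbb R^M$ be a unit eigenvector of $\Lambda$ with eigenvalue $\nu$.

For $i\le M$, the pair $(C_i,D_i)$ is a sector pair with inner product $1$. Hence $|C_i|^2\le K$ and $|D_i|\le1$. The feature $f_i$ has total variance $C_i^T\Gamma C_i$ and within-class variance $|C_i|^2$, so $C_i^T\Gamma C_i\le K\nu_a$. With Lemmas 2 and 3, we get

$$\nu|C_{aa}y|^2\le MK\nu_a,\qquad \nu|C_{ba}y|^2\le K\tau\le MK,\qquad |D_{aa}y|^2\le K.$$

Put $\bar y=(y,0)$ and $d=(0,D_{ba}y)$, and let $v$ be the first coordinate vector, so that $DC_1=v$. For $Y=v\bar y^T-t\,dC_1^T$, equations (12) and (13) give

$$0\le2-2t|d|^2+t^2K\nu_a|d|^2.$$

Taking $t=1/(K\nu_a)$ shows that $|D_{ba}y|^2=|d|^2\le2K\nu_a$. Therefore

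$$1=(C\bar y)^T(D\bar y)\le|C_{aa}y||D_{aa}y|+|C_{ba}y||D_{ba}y|\le(1+\sqrt2)K\sqrt{M\nu_a/\nu}.$$

Since $(1+\sqrt2)^2<6$, part (c) follows. ■

### III. Proof of Theorem 3

We use two known results.

- If a $C^1$ map of a manifold into itself has an everywhere invertible derivative, then the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set [14].
- A precompact trajectory of the gradient flow of a real analytic function, in an analytic metric, converges to a single point. This is Łojasiewicz's theorem; see [15].

By (A2), $G_i(t)\ge k_1|t|-k_2$ for some $k_1>0$. The map $w\mapsto E\{|w^T(s,c)|\}$ is a norm. Thus (5) gives

$$F\ge-\log|\det C|+k_3(|C|+|Z|)-k_4,\qquad k_3>0.$$

On a sublevel set of $F$, the pair $(C,Z)$ is therefore bounded and $|\det C|$ is bounded away from zero. So sublevel sets are compact. As $F$ decreases along (3), trajectories exist for all positive times and are precompact.

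The vector field is $C^1$, so its time-one map is $C^1$ with invertible derivative. The limit of a convergent trajectory is stationary. If it is not exact, it is linearly unstable by Theorem 2, and the time-one map has an eigenvalue greater than one there. The first result above gives the assertion about measure zero.

If $s,c$ are bounded and the $\varphi_i$ are analytic, then $F$ is analytic, because each $G_i$ extends holomorphically to a neighborhood of any compact interval. Every trajectory then converges, by the second result.

In general, the limit set of a precompact gradient trajectory is connected and consists of stationary points. It is a single point when the stationary points are isolated. ■

### IV. Proof of Corollary 1

Appendix II used (7) only through an upper bound on $\varphi_i'$ and through Lemma 2. Let $L$ bound all derivatives of functions in $\Phi$. We work before rescaling, with the notation of Lemma 2. It suffices to find $m_0\in(0,L]$, depending only on $\Phi$ and $\beta$, such that

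$$(g-2Lw)^T\big(g-\tfrac12m_0w\big)\le0. \tag{16}$$

Rescaling with $L_i=2L$ then turns (16) into (9), with $K=4L/m_0$.

Put $\xi=w^Ty$, so that $u_i=\xi+\zeta$ with $\xi,\zeta$ independent and centered. Let $\sigma^2=E\{u_i^2\}$. Stationarity gives $E\{u_i\varphi_i(u_i)\}=1$, whence $\sigma^2\ge1/L$.

By the Paley–Zygmund inequality, $u_i^2\ge\sigma^2/2$ with probability at least $1/(4\beta)$. The function $t\varphi_i(t)$ is nonnegative and tends to infinity with $|t|$. It follows that $\sigma\le\sigma_0$ for a constant $\sigma_0=\sigma_0(\Phi,\beta)$.

By the same inequality and independence, the event

$$\xi^2\ge E\{\xi^2\}/2,\qquad\zeta^2\ge E\{\zeta^2\}/2$$

has probability at least $1/(16\beta^2)$. By Markov's inequality, with probability at least $1/(32\beta^2)$ this event occurs and also

$$1/(2L)\le\xi^2+\zeta^2\le32\beta^2\sigma_0^2.$$

On this compact annulus, $\int_0^1\varphi_i'(\zeta+t\xi)\,dt$ is continuous and positive. It therefore has a lower bound $\mu=\mu(\Phi,\beta)>0$. Consequently

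$$g^Tw=E\{\Delta\,\xi\}\ge m_0|w|^2,\qquad m_0=\mu/(64\beta^2).$$

Bessel's inequality also gives $|g|^2\le E\{\Delta^2\}\le L\,g^Tw$. The left side of (16) equals $|g|^2-(2L+\frac12m_0)g^Tw+Lm_0|w|^2$, so it is at most $-\frac12m_0\,g^Tw\le0$. ■

### V. Proof of Theorem 4

We first construct a matrix $C$ for which the form $Q$ in (12) is positive definite. We then choose sources and activation functions that make $C$ stationary, with Hessian form $Q(Y)+|\delta Z|^2$.

Choose $\theta'>\max(\theta,1)$, with $\theta'<3$ in case (a) and $\theta'<4$ in case (b). Choose $\epsilon>0$ with $\theta'(1+\epsilon)^{-8}\ge\theta$. In this appendix let

$$k=K/(1+\epsilon)^2,\qquad m=1/k,\qquad \mathcal I=\big(m/(1+\epsilon),\,1+\epsilon\big).$$

For large $K$ the interval $\mathcal I$ contains $m$ and $1$, and the ratio of its endpoints is $K$. Fix $\omega$ independently of $K$, and define the other parameters, as follows.

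| Case | $\lambda$ | $h_a$ | $h_b$ | Range of $\omega$ |
|---|---|---|---|---|
| (a) | $\theta'k^3$ | $1$ | $\theta'k$ | $(1/3,\,1/\theta')$ |
| (b) | $\theta'k^4$ | $\sqrt{\theta'}\,k$ | $\sqrt{\theta'}\,k$ | $(1/2,\,1/\sqrt{\theta'})$ |

In both cases $h_ah_b=m^2\lambda$, and $\lambda$ is as large as the theorem requires. Put $\tau=1-\omega$ and $B=\sqrt{\lambda-1}\,I_M$.

**(Step 1) The matrix.** Let

$$C^\circ=\begin{bmatrix}\sqrt{\omega/h_a}&-\sqrt{\tau/m}\\ \sqrt{\tau/(m\lambda)}&\sqrt{\omega/h_b}\end{bmatrix},\qquad D^\circ=\begin{bmatrix}\sqrt{\omega h_a}&-\sqrt{\tau m}\\ \sqrt{\tau m\lambda}&\sqrt{\omega h_b}\end{bmatrix}.$$

Direct multiplication gives $C^\circ D^{\circ T}=I_2$ and $\det D^\circ=m\sqrt\lambda$.

For $n=4^l$, let $O_n$ be the $l$th Kronecker power of $\frac12\mathbf 1\mathbf 1^T-I_4$. It is orthogonal, has entries $\pm n^{-1/2}$, and fixes $w_n=n^{-1/2}\mathbf 1$. Put $O_1=w_1=1$.

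Take block sizes $(1,n)$ in case (a) and $(n,n)$ in case (b). Write $O_a,w_a,O_b,w_b$ for the corresponding matrices and vectors, and define

$$\begin{aligned}C_{aa}&=\sqrt k\,(O_a-w_aw_a^T)+C^\circ_{11}w_aw_a^T,& C_{ab}&=C^\circ_{12}w_aw_b^T,\\ C_{bb}&=\sqrt k\,(O_b-w_bw_b^T)+C^\circ_{22}w_bw_b^T,& C_{ba}&=C^\circ_{21}w_bw_a^T.\end{aligned}$$

Then $D=C^{-T}$ is given by the same formulas, with $\sqrt m$ and $D^\circ$ in place of $\sqrt k$ and $C^\circ$. In particular,

$$D_{ab}=mC_{ab}\ne0,\qquad D_{ba}=m\lambda C_{ba}.$$

In a diagonal block of size $n$, the rank-one terms have entries of order $1/n$. So $D_{ij}/C_{ij}\to m$ uniformly in that block as $n\to\infty$ with $K$ fixed. In the block of size one, the ratio is $h_a=1$.

Put $h_{ij}=m$ in the $ba$ block and $h_{ij}=D_{ij}/C_{ij}$ elsewhere. Fix $n$ so large that all $h_{ij}$ lie in $\mathcal I$.

**(Step 2) Positivity of $Q$.** Since $\Lambda=\lambda I$, the value of $Q$ is unchanged when $D$ and $Y$ are both multiplied on the left, or both on the right, by a block diagonal orthogonal matrix. For this step we may thus assume that $D$ equals $D^\circ$ on two distinguished indices, one in each block, and equals $\sqrt m\,I$ on the other indices. The form splits into three kinds of terms, in disjoint variables.

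*Neither index distinguished.* These entries contribute at least $1-m$ times the sum of their squares.

*One index distinguished.* For each other index $j$, let $v,y\in\mathbb R^2$ be the distinguished entries of column $j$ and of row $j$ of $Y$. They contribute $2\sqrt m\,v^TD^\circ y$, plus

$$|v|^2+\lambda y_1^2+y_2^2\quad(j\text{ in block }b),\qquad v_1^2+\lambda v_2^2+|y|^2\quad(j\text{ in block }a).$$

The second possibility occurs only in case (b). Absorb $\sqrt\lambda$ into the weighted variable, and bound the spectral norm of the coupling matrix by its Frobenius norm. The two forms are positive definite if, respectively,

$$m(\omega h_a/\lambda+2\tau m+\omega h_b)<1,\qquad m(\omega h_a+2\tau m+\omega h_b/\lambda)<1.$$

As $k\to\infty$, the relevant left sides tend to $\omega\theta'<1$ in case (a) and to $\omega\sqrt{\theta'}<1$ in case (b).

*Both indices distinguished.* Write this part of $Y$ as

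$$\begin{bmatrix}y/\sqrt{h_a}&\xi/\sqrt m\\ \zeta/\sqrt{m\lambda}&z/\sqrt{h_b}\end{bmatrix}.$$

Its contribution is

$$\frac{y^2}{h_a}+\frac{z^2}{h_b}+k(\xi^2+\zeta^2)+\big(\sqrt\omega\,(y+z)+\sqrt\tau\,(\zeta-\xi)\big)^2-2yz+2\xi\zeta.$$

As $k\to\infty$, the block in $(\xi,\zeta)$ is $kI+O(1)$, and its coupling to $(y,z)$ is bounded. The Schur complement therefore tends to $y^2-2yz+\omega(y+z)^2$ in case (a), and to $-2yz+\omega(y+z)^2$ in case (b). These forms have positive diagonal entries, and their determinants are $3\omega-1>0$ and $2\omega-1>0$.

Hence $Q$ is positive definite for all large $K$, whatever the value of $n$.

**(Step 3) Sources and activation functions.** Return to the matrix $C$ of Step 1, and set $Z=0$. Let $c$ be uniform on $\{\pm1\}^M$. For a large number $H$, let the $s_j$ be independent, with

$$P(s_j=H^j)=P(s_j=-H^j)=\tfrac12H^{-2j},\qquad P(s_j=0)=1-H^{-2j}.$$

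Then (A1) holds. We have $u_i=\sum_jC_{ij}s_j+\ell_i(c)$, where $\ell_i=0$ for $i\le M$, and $\ell_i(c)$ is the corresponding entry of $C_{ba}Bc$ for $i>M$. Define

$$\psi_i=\sum_jh_{ij}C_{ij}s_j+m\,\ell_i(c).$$

Compare two outcomes $(s,c)$ and $(s',c')$. If $C_{ij}(s_j-s_j')=0$ for all $j$, the difference of the values of $\psi_i$ is $m$ times that of $u_i$. Otherwise, let $j$ be the largest index for which this term is nonzero. The differences of $u_i$ and of $\psi_i$ are then

$$C_{ij}(s_j-s_j')\big(1+O(1/H)\big)\quad\text{and}\quad h_{ij}C_{ij}(s_j-s_j')\big(1+O(1/H)\big).$$

So for large $H$, the variable $\psi_i$ is a function of $u_i$ on the finite symmetric support of $u_i$. This function is odd, and all its difference quotients lie in $\mathcal I$.

We extend it to a smooth $\varphi_i$ on $\mathbb R$. Between consecutive support points, choose a smooth derivative with values in $\mathcal I$ that equals $1$ near both endpoints and has the prescribed mean. This is possible because the mean and $1$ both lie in the open interval $\mathcal I$. Beyond the extreme support points, use slope $1$. Finally, replace $\varphi_i$ by its odd part, which preserves these properties.

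The resulting functions satisfy (A2) and (7). Almost surely, $\varphi_i(u_i)=\psi_i$ and $\varphi_i'(u_i)=1$.

Outside the $ba$ block, $E\{\psi_is_j\}=h_{ij}C_{ij}=D_{ij}$. In the $ba$ block,

$$E\{\psi_b(s_a+Bc)^T\}=mC_{ba}(I+BB^T)=D_{ba}.$$

By Lemma 1 the point is stationary. Since $\varphi_i'(u_i)=1$, its Hessian form (8) equals $Q(Y)+|\delta Z|^2$, which is positive definite by Step 2. The point is therefore strictly stable. It is not exact, because $C_{ab}\ne0$. ■
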